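# Synchronization and amplitude death in heterogeneous FitzHugh-Nagumo networks with strong delayed coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite, strongly connected FitzHugh-Nagumo networks with heterogeneous thresholds and fixed positive link delays, as the coupling strength tends to infinity. We first determine exactly for which delays strong coupling synchronizes the activators, up to constant offsets, for all initial conditions, thresholds and time-scale ratios. The condition is Diophantine. We then find the threshold for global amplitude death under a stronger nonresonance condition, which holds for almost all delays once three cycle delays vary independently. With only two independent cycle delays, almost every ratio gives stable fast oscillations at arbitrarily large coupling, provided the weighted mean and variance of the thresholds satisfy $\bar a^2+3\sigma^2<3$. We apply the results to hierarchical (Cantor-type) networks.

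## I. INTRODUCTION

Strong diffusive coupling is the standard way to synchronize nonidentical oscillators. Without delay, and under suitable dissipativity assumptions, the synchronization error vanishes as the coupling grows, and the network follows an averaged equation [1,2].

In neural networks, signals arrive with a delay. Plotnikov, Lehnert, Fradkov and Schöll [3] studied delay-coupled FitzHugh-Nagumo (FHN) neurons with different thresholds. An analysis at zero delay and simulations led them to three conclusions. The network synchronizes once the coupling exceeds the inverse minimum degree, with the delay affecting mainly the transient. In Cantor-type networks only the degree matters, not the base pattern. Very strong coupling causes amplitude death. This raises the question of what strong coupling does to a heterogeneous network whose delays are not small.

Sufficient conditions for the synchronization of delay-coupled systems are given in Refs. [4,5]. Jeong, Lee and Shim [6] obtained an averaged description for heterogeneous agents with arbitrary constant delays when the node dynamics is slowed down. The dynamics depends on the delays only through their sums around cycles, up to time shifts of the nodes [7], and the greatest common divisor of these sums organizes cluster states [8]. Simulations of FHN networks show resonances at rational delay ratios and amplitude death for broad delay distributions [9]; see also Ref. [10]. A Diophantine condition occurs in the stability theory of a scalar neutral equation [11].

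In this paper we prove three results for arbitrary strongly connected weighted graphs with positive delays.

1. Strong coupling synchronizes the activators globally, for all thresholds and time-scale ratios, if and only if the delays satisfy an arithmetic condition (S) (Theorem 1).
2. Under a nonresonance condition (N), the sign of one explicit number decides between global amplitude death and a slow synchronous oscillation (Theorem 2).
3. Sufficiently close resonances produce fast periodic solutions at arbitrarily large coupling when $\bar a^2+3\sigma^2<3$. With two independent cycle delays, stable ones exist for almost every ratio (Theorem 3 and Sec. V).

The network is fixed throughout, and our constants depend on it.

Section II introduces the model and the two conditions. Section III treats synchronization and amplitude death, and Sec. IV treats resonant delays. Section V applies the results to hierarchical networks, and Sec. VI concludes.

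## II. MODEL EQUATION

We consider the model of Ref. [3], with weights and link-dependent delays:

$$
\varepsilon\dot u_i=u_i-\frac{u_i^3}{3}-v_i+C\sum_{j=1}^N G_{ij}[u_j(t-\tau_{ij})-u_i(t)],\qquad \dot v_i=u_i+a_i. \tag{1}
$$

Here $N\ge2$, $\varepsilon>0$, $a_i\in\mathbb R$ and $G_{ij}\ge0$. There is a link from $j$ to $i$ if $G_{ij}>0$. The graph is strongly connected, every link has $\tau_{ij}>0$, and initial histories are continuous.

The letters $M,c$ denote positive constants independent of $C\ge1$ and of the solution. The symbols $O,o$ refer to $C\to\infty$ and are uniform over solutions. Unless indicated otherwise, $\|\cdot\|$ is the supremum over time and nodes.

Let $x_i=u_i+a_i$ and $y_i=v_i-v_i^*$ be the deviations from the unique equilibrium. Then

$$
\varepsilon\dot x+C\mathcal Lx+y=g(x),\qquad \dot y=x, \tag{2}
$$

where

$$
(\mathcal Lx)_i=\sum_jG_{ij}[x_i(t)-x_j(t-\tau_{ij})],\qquad g_i(x_i)=(1-a_i^2)x_i+a_ix_i^2-\frac{x_i^3}{3}.
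$$

We measure synchrony by

$$
\Delta(C)=\sup_{\text{solutions}}\ \limsup_{t\to\infty}\ \max_{i,j}|x_i(t)-x_j(t)|.
$$

Up to a factor of two, this is the worst asymptotic value of the activator index of Ref. [3].

The symbol of $\mathcal L$ is $(L(\lambda)z)_i=\sum_jG_{ij}(z_i-e^{-\lambda\tau_{ij}}z_j)$, and $L=L(0)$ is the graph Laplacian. Let $p$ be its positive left null vector, with $\sum p_i=1$. The weights $w_{ij}=p_iG_{ij}$ satisfy $\sum_iw_{ij}=\sum_iw_{ji}$. Put

$$
\bar a=\sum p_ia_i,\quad \sigma^2=\sum p_i(a_i-\bar a)^2,\quad \bar g=\sum p_ig_i,\quad \bar\tau=\sum w_{ij}\tau_{ij}.
$$

The system $(L\eta)_i=\sum_jG_{ij}\tau_{ij}-\bar\tau$ is solvable. It defines balanced delays $\hat\tau_{ij}=\tau_{ij}+\eta_j-\eta_i$, which satisfy $\sum_jG_{ij}\hat\tau_{ij}=\bar\tau$ for every $i$. Set

$$
\tau_*=\frac1{\bar\tau}\sum w_{ij}\hat\tau_{ij}^2,\qquad \gamma=1-\bar a^2-\sigma^2-\frac{\tau_*}{2}. \tag{3}
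$$

Let $\Gamma\subset\mathbb R$ be the additive group generated by the total delays of directed cycles. Fix a basis $\boldsymbol\ell=(\ell_1,\dots,\ell_r)$ of positive numbers. If $\theta_i$ is the delay of a fixed path from node 1 to node $i$, then

$$
\tau_{ij}+\theta_j-\theta_i\in\Gamma\quad\text{for every link}. \tag{4}
$$

Write $|s|_{2\pi}=\operatorname{dist}(s,2\pi\mathbb Z)$ and $\delta(\omega)=\max_k|\omega\ell_k|_{2\pi}$. We call a sequence $\omega_n\to+\infty$ *resonant* if $\omega_n\delta(\omega_n)$ is bounded. This does not depend on the basis. Our two conditions are:

**(S)** Along every resonant sequence, $|\omega_n\tau_{ij}|_{2\pi}\to0$ for every link.

**(N)** There is no resonant sequence.

Clearly (N) implies (S).

## III. ANALYSIS OF THE STRONGLY COUPLED NETWORK

We first bound the activators independently of $C$. We then derive the synchronization criterion, and finally determine the synchronized state under (N).

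### A. Bounds independent of the coupling strength

Zero is a simple eigenvalue of $L$, and $p^TL'(0)\mathbf 1=\bar\tau>0$. Hence $\mathrm i\omega L(\mathrm i\omega)^{-1}$ is smooth on an open interval around $\omega=0$. Fix a real Schwartz function $\chi$ with integral one whose Fourier transform has compact support in this interval. Every bounded function $q$ with spectrum in that support satisfies

$$
\|\dot q\|+\max_{i,j}\|q_i-q_j\|\le M\|\mathcal Lq\|. \tag{5}
$$

Indeed, $\dot q$ is the convolution of $\mathcal Lq$ with a fixed Schwartz kernel, and $Lq=\mathcal Lq+O(\|\dot q\|)$.

Call a solution *complete* if it is defined and bounded on $\mathbb R$. We split it into a slow part $q=\chi*x$ and a fast part $z=x-q$. Then

$$
\varepsilon\dot z+C\mathcal Lz=g(x)-\chi*g(x)-(y-\chi*y). \tag{6}
$$

**Lemma 1.** *Every solution is bounded for $t\ge0$. Complete solutions satisfy $\|x\|\le M$ and $\|y\|\le M\sqrt C$.*

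*Proof.* We use a Lyapunov-Krasovskii functional of the usual form (compare Ref. [4]) and its dissipation:

$$
E=\frac12\sum p_i(\varepsilon x_i^2+y_i^2)+\frac C2\sum w_{ij}\int_{t-\tau_{ij}}^tx_j^2,\qquad
D=\frac C2\sum w_{ij}[x_i(t)-x_j(t-\tau_{ij})]^2.
$$

Then $\dot E=\sum p_ix_ig_i(x_i)-D\le M-c(|x|^4+D)$, so solutions exist for all $t\ge0$.

Fix $T>\max\tau_{ij}$ and put $F=\int_{t-T}^t(|x|^4+D)$. In the first and last thirds of this window, choose times at which $|x|^4\le3F/T$, and integrate the first equation of (2) between them. We have $C|\mathcal Lx|\le M\sqrt{CD}$, and $y$ varies by at most $MF^{1/4}$ over the window. Therefore $|y|\le M\sqrt C(1+F)^{3/4}$ on the window. Integrating up to $t$ gives the same bound for $x(t)$.

It follows that $E(t)\le MC(1+F)^{3/2}$. Since also $E(t)\le E(t-T)+MT-cF$, we obtain

$$
E(t)\le\max\{MC,\ E(t-T)-1\}.
$$

Thus solutions are bounded, and complete solutions have $E\le MC$. For these, $\|y\|\le M\sqrt C$. Also $\int_t^{t+1}|x|^2\le M$, because every node has an outgoing link with positive delay.

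This local bound gives $\|q\|\le M$, $\|y-\chi*y\|\le M$ and $\|\chi*g(x)\|\le M(1+\|x\|)$. Choose $i$ and $t_n$ with $|z_i(t_n)|\to\|z\|$, say with positive sign. Since $\dot z$ is Lipschitz, $\dot z_i(t_n)\to0$. Moreover $\liminf(\mathcal Lz)_i(t_n)\ge0$. Equation (6) yields

$$
\liminf g_i(x_i(t_n))\ge-M(1+\|z\|),\qquad x_i(t_n)=\|z\|+O(1).
$$

The cubic term forces $\|z\|\le M$. The negative sign is treated in the same way. ∎

By the Arzelà-Ascoli theorem, the translates of a solution by times $t_n\to\infty$ have a subsequence converging to a complete solution. To bound $\Delta(C)$, it therefore suffices to consider complete solutions.

### B. Synchronization criterion

Define

$$
\Phi_C(s)=\sup_{\omega>0}\frac{|\omega s|_{2\pi}}{\sqrt C\,\delta(\omega)+\omega/\sqrt C}.
$$

**Theorem 1.** *For all delays,*

$$
\Delta(C)\le M\Big(C^{-1/2}+\max_{\rm links}\Phi_C(\tau_{ij})\Big). \tag{7}
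$$

*(a) If (S) holds, then $\Delta(C)\to0$ for every $\varepsilon>0$ and all thresholds.*

*(b) If (S) fails and $\bar a^2+3\sigma^2<3$, then $\limsup_{C\to\infty}\Delta(C)>0$ for all sufficiently small $\varepsilon>0$.*

Part (b) is proved in Sec. IV. The rest follows from a linear estimate. We write $S_sz=z(\cdot-s)$.

**Lemma 2.** *Let $\varepsilon\dot z+C\mathcal Lz=h$ on $\mathbb R$, with $B=\|z\|+\|h\|<\infty$. For every link and every real $s$,*

$$
\|z_i-S_{\tau_{ij}}z_j\|\le MB/\sqrt C,\qquad \|z-S_sz\|\le MB\,\Phi_C(s).
$$

*Proof. Step 1: smoothing.* We use a device familiar from zero-two laws for Markov operators [12]. Let $\mathsf P,\mathsf Q$ be convolutions with probability measures, with $\mathsf P\ge c\mathsf Q$. Then $e^{t(\mathsf P-1)}$ is the product of $e^{ct(\mathsf Q-1)}$ and a contraction. Expanding in powers of $\mathsf Q$ gives

$$
\|(1-\mathsf Q)e^{t(\mathsf P-1)}\|\le\mathbb E\,|1-\mathsf N/(ct)|\le(ct)^{-1/2},
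$$

where $\mathsf N$ is a Poisson variable of mean $ct$. Applying this to $f=e^{C(\mathsf P-1)}f+\int_0^Ce^{t(\mathsf P-1)}(f-\mathsf Pf)\,dt$, we find

$$
\|f-\mathsf Qf\|\le M\big(C^{-1/2}\|f\|+C^{1/2}\|f-\mathsf Pf\|\big). \tag{8}
$$

*Step 2: shifts by cycle delays.* Let $n_i=\sum_jG_{ij}$, and let $\mathsf E_i$ be convolution with the exponential law of rate $Cn_i/\varepsilon$. Variation of constants gives

$$
z_i=\sum_j\frac{G_{ij}}{n_i}S_{\tau_{ij}}\mathsf E_iz_j+O(B/C). \tag{9}
$$

Iterate (9) until the Markov chain with transition probabilities $G_{ij}/n_i$ first returns to $i$. The mean number of steps is finite. Hence $z_i=\mathsf Pz_i+O(B/C)$, where $\mathsf P$ is convolution with the law of the accumulated delay and waiting time.

Fix a first-return loop, of total delay $\ell$. Its waiting time has density at least $cC$ on $[1/C,3/C]$. So $\mathsf P\ge cS_{\ell+s}\mathsf U$ for $0\le s\le1/C$, where $\mathsf U$ is the average of the shifts in $[1/C,2/C]$. By (8),

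$$
\|z_i-S_{\ell+s}\mathsf Uz_i\|\le MB/\sqrt C.
$$

Shift the estimate for $s=0$ by $s$ and compare it with the estimate for $s$. This gives $\|z_i-S_sz_i\|\le MB/\sqrt C$ for $0\le s\le1/C$. Consequently, $\mathsf U$ above and $\mathsf E_i$ in (9) can be omitted at a cost of $O(B/\sqrt C)$.

The delays of finitely many first-return loops at $i$ generate $\Gamma$. Therefore $\|z-S_\ell z\|=O(B/\sqrt C)$ for each fixed $\ell\in\Gamma$.

*Step 3: single links.* Put $\tilde z_i(t)=z_i(t+\theta_i)$. By (4), (9) and Step 2, $L\tilde z=O(B/\sqrt C)$. Thus $\tilde z_i-\tilde z_j=O(B/\sqrt C)$, and another use of (4) proves the first claim. The differential equation now gives $\|\dot z\|\le MB\sqrt C$.

*Step 4: arbitrary shifts.* For every $\mathbf k\in\mathbb Z^r$, Steps 2 and 3 give

$$
\|z-S_sz\|\le MB\big(|\mathbf k|/\sqrt C+\sqrt C\,|s-\mathbf k\cdot\boldsymbol\ell|\big).
$$

The infimum of the bracket is comparable to the distance from $\mathbf x=(0,\sqrt Cs)$ to the lattice $\mathsf L=\{(\mathbf k/\sqrt C,\sqrt C\,\mathbf k\cdot\boldsymbol\ell)\}\subset\mathbb R^{r+1}$.

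Khinchin's transference theorem, in the form of Håstad [13], states that

$$
\operatorname{dist}(\mathbf x,\mathsf L)\le M\sup\big\{|\mathbf y\cdot\mathbf x|_{2\pi}/|\mathbf y|:\ \mathbf y\ne0,\ \mathbf y\cdot\mathsf L\subset2\pi\mathbb Z\big\},
$$

with $M$ depending only on the dimension. It extends to lattices of lower rank: apply it in their span, and use short vectors $\mathbf y$ orthogonal to the span for the remaining component of $\mathbf x$.

Here the admissible vectors are $\mathbf y=(\sqrt C(2\pi\mathbf k-\omega\boldsymbol\ell),\ \omega/\sqrt C)$, with $\mathbf k\in\mathbb Z^r$ and $\omega\in\mathbb R$. Since $\mathbf y\cdot\mathbf x=\omega s$, the second claim follows. ∎

**Lemma 3.** *Under (S), $\Phi_C(\tau_{ij})\to0$ for every link. Under (N), $\sup_{|s|\le1}\Phi_C(s)\to0$.*

*Proof.* Suppose $C_n\to\infty$ and the quotient defining $\Phi_{C_n}(s_n)$ exceeds $c$ at $\omega_n$, where $s_n=\tau_{ij}$ or $|s_n|\le1$. Multiplying $\omega_n$ by $\lfloor\pi/|\omega_ns_n|_{2\pi}\rfloor$ does not decrease the quotient. We may thus assume

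$$
|\omega_ns_n|_{2\pi}\ge\pi/2,\qquad \sqrt{C_n}\,\delta(\omega_n)+\omega_n/\sqrt{C_n}\le\pi/c.
$$

Then $\omega_n\delta(\omega_n)$ is bounded, $\delta(\omega_n)\to0$, and $\omega_n$ stays away from zero. An unbounded subsequence contradicts the assumed condition.

Otherwise there is a limit point $\omega_*>0$ with $\delta(\omega_*)=0$. Its multiples form a resonant sequence, contradicting (N). When $s_n=\tau_{ij}$, we have $|\omega_*\tau_{ij}|_{2\pi}\ge\pi/2$, so these multiples also contradict (S). ∎

*Proof of (7) and Theorem 1(a).* By Lemma 1, Lemma 2 applies to (6) with $B\le M$. This bounds $z_i-z_j$ on each link by the right side of (7). Filtering (2) gives $\mathcal Lq=O(C^{-1/2})$, so $q_i-q_j=O(C^{-1/2})$ by (5). Summing along paths proves (7), and Lemma 3 gives (a). ∎

Lemma 2 does not use the form of the nonlinearity. Condition (S) is therefore sufficient for any node model whose coupled variable and intrinsic current are bounded independently of $C$.

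### C. Amplitude death and slow oscillations

**Theorem 2.** *Assume (N), fix $\varepsilon$ and the thresholds, and define $\gamma$ by (3). The following holds for all sufficiently large $C$.*

*(a) If $\gamma<0$, every solution converges to the equilibrium.*

*(b) If $\gamma>0$, the equilibrium is linearly unstable, and some solutions do not converge to it. Every such solution satisfies, for all large $t$ and all $i$,*

$$
x_i(t)=2\sqrt\gamma\cos\phi(t)+o(1),\qquad \dot\phi=\frac{1+o(1)}{\sqrt{C\bar\tau}}.
$$

*Proof. Step 1: the solution is slow.* Take a complete solution with $\|x\|\le B\le M$, and let $h=\chi*g(x)$. The right side of (6) is $O(B)$. Differentiating the filtered equation gives

$$
C\mathcal L\dot q=\dot h-q-\varepsilon\ddot q=O(B).
$$

By (5) and Landau's inequality $\|\dot q\|^2\le2\|q\|\|\ddot q\|$,

$$
\ddot q,\ \ \dot q_i-\dot q_j=O(B/C),\qquad \dot q=O(B/\sqrt C). \tag{10}
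$$

Lemmas 2 and 3 now give $\|x-S_sx\|\le(1+|s|)\,o(B)$. Hence $z$, $\dot h$, $\ddot h$ and $h-g(x)$ are $o(B)$. Differentiating once more gives $C\mathcal L\ddot q=o(B)$, because $\|q^{(3)}\|\le M\|\ddot q\|$ for band-limited $q$. Thus

$$
q^{(3)},\ \ \ddot q_i-\ddot q_j=o(B/C). \tag{11}
$$

*Step 2: reduction to one neuron.* We shift the time of each node, as in Ref. [7]. Let $Q_i,Y_i,H_i$ be $q_i$, $\chi*y_i$, $h_i$ evaluated at $t+\eta_i$. Then $\dot Y=Q$, the bounds (10) and (11) hold for $Q$, and

$$
\varepsilon\dot Q_i+C\sum_jG_{ij}[Q_i(t)-Q_j(t-\hat\tau_{ij})]+Y_i=H_i. \tag{12}
$$

Put $m=C\bar\tau$, $P=\bar\tau^{-1}\sum w_{ij}\hat\tau_{ij}Q_j$ and $V=p^TY$. Since the delays $\hat\tau$ are balanced, Taylor expansion of (12) gives

$$
CL\dot Y+Y=-m\dot P\,\mathbf 1+O(B).
$$

On $\ker p^T$, the matrix $L$ is invertible and the spectrum of $L^{-1}$ lies in the open right half-plane. The bounded function $Y_\perp=Y-V\mathbf 1$ solves $\dot Y_\perp=-(CL)^{-1}(Y_\perp+O(B))$. Therefore $Y_\perp=O(B)$ and $\dot Y_\perp=O(B/C)$. It follows that

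$$
Q_i=P+O(B/C),\qquad x_i=P+o(B).
$$

Now average (12) and its derivative with the weights $p_i$. By (11),

$$
m\dot P-\frac{m\tau_*}{2}\ddot P+V=\bar g(P)+o(B),\qquad m\ddot P+P=o(B).
$$

Eliminating $\ddot P$, we arrive at

$$
m\dot P=\gamma P+\bar aP^2-\frac{P^3}{3}-V+o(B),\qquad \dot V=P+O(B/C). \tag{13}
$$

*Step 3: averaging.* Let $Z=V/\sqrt m$, which is $O(B)$ by (10) and (13). The mean of $2\gamma P^2+2\bar aP^3-2P^4/3$ over the circle $P^2+Z^2=J$ is $\gamma J-J^2/4$. The difference between this polynomial and its mean equals $(P\partial_Z-Z\partial_P)\Psi$ for a polynomial $\Psi$ with terms of degrees two to four. Hence $J=P^2+Z^2-\Psi/\sqrt m$ satisfies

$$
m\dot J=\gamma J-J^2/4+o(B^2). \tag{14}
$$

For $B=\|x\|$ and large $C$, we have $\sup J\ge B^2/2$. If $\gamma<0$, then (14) and boundedness on $\mathbb R$ give $\sup J\le o(B^2)$. So $x=0$, and $y=0$ by (2). This proves (a).

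Let $\gamma>0$, and choose $c<1/3$ such that $cB^2\le\gamma$ for all $B\le M$. In the region $J\ge cB^2>0$, Eq. (14) reads $m\dot J=J(\gamma-J/4+o(1))$. This region is forward invariant, and in it $J$ eventually stays within $o(1)$ of $4\gamma$. Every nonzero complete solution enters the region.

For a forward solution that does not converge to the equilibrium, take $B=\limsup_{t\to\infty}\max_i|x_i|$, which is positive. Extend the solution by constants into the past and define $J$ by the same formulas. Its limiting translates satisfy the estimates above, so the solution itself satisfies them for large $t$. The same conclusion follows. Polar coordinates for $(P,Z)$ in (13) give the stated amplitude and frequency.

*Step 4: instability.* The characteristic matrix is $\varepsilon\lambda+\lambda^{-1}+CL(\lambda)-\operatorname{diag}(1-a_i^2)$. A diagonal conjugation replaces $\tau$ by $\hat\tau$. Divide by $C$ and put $\lambda=\zeta/\sqrt C$. The first-order perturbation of $L$ maps $\mathbf 1$ to a multiple of $\mathbf 1$, so the eigenvalue near zero is

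$$
C^{-1/2}(\bar\tau\zeta+\zeta^{-1})+C^{-1}\big(\bar a^2+\sigma^2-1-\bar\tau\tau_*\zeta^2/2\big)+O(C^{-3/2}).
$$

The implicit function theorem gives a root $\lambda=\mathrm i/\sqrt m+\gamma/(2m)+O(C^{-3/2})$. Thus the equilibrium is unstable. Its unstable manifold [14] contains a nonzero complete solution, which by Step 3 does not converge to the equilibrium. ∎

Equation (13) shows that the delay has two effects. It replaces $\varepsilon$ by the large number $C\bar\tau$, and it adds a damping $\tau_*/2$ that persists as $C\to\infty$.

## IV. ANALYSIS OF RESONANT DELAYS

We now show that resonances carry oscillations of order-one amplitude and frequency of order $\sqrt C$.

**Theorem 3.** *Let $\bar a^2+3\sigma^2<3$. There is $c_0>0$, independent of $\varepsilon$, with the following property. Let $\omega_n$ be a resonant sequence, put $R=\limsup\omega_n\delta(\omega_n)$, and assume $\varepsilon R<c_0$.*

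*(a) After passing to a subsequence, there are $\rho>0$ and a function $U$ of minimal period $2\pi$ such that, if $\omega_n/\sqrt{C_n}\to\rho$, Eq. (2) with $C=C_n$ has for large $n$ a periodic solution*

$$
x_i(t)=U(\nu_nt-\omega_n\theta_i)+o(1),\qquad \nu_n=\omega_n+O(C_n^{-1/2}). \tag{15}
$$

*If $R=0$, no subsequence is needed and every sufficiently small $\rho$ can be used.*

*(b) Suppose that $r=2$, $R=0$, and the integer vectors nearest to $\omega_n\boldsymbol\ell/2\pi$ have coprime entries. For sufficiently small $\rho$ and large $n$, these solutions are exponentially orbitally stable.*

By (4), the phase difference across a link in (15) is $\omega_n\tau_{ij}+o(1)$ modulo $2\pi$. If (S) fails, it stays away from zero for some link and some resonant sequence. Since $U$ has minimal period $2\pi$, part (a) proves Theorem 1(b).

Part (a) also shows that (N) cannot be weakened in Theorem 2. The thresholds $a_i=1.3$ have $\gamma<0$. Yet any resonant sequence gives oscillations at arbitrarily large $C$ when $\varepsilon$ is small.

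### A. The wave form

Describing a delay oscillation by a spatial profile goes back to work such as Ref. [15]. Our profile is a single-interface minimizer of the kind studied by Carr, Gurtin and Slemrod [16]. We prove the properties that we need. Let $\Pi$ subtract the mean of a $2\pi$-periodic function.

**Lemma 4.** *Let $\bar a^2+3\sigma^2<3$. There is $\Lambda_0>0$ such that, for $0<\Lambda\le\Lambda_0$, the equation $\Lambda U''+\Pi\bar g(U)=0$ has a zero-mean solution of minimal period $2\pi$, bounded independently of $\Lambda$. The mean of $\bar g'(U)$ is negative. On zero-mean functions, $\mathcal H=-\Lambda\partial^2-\Pi\bar g'(U)$ is nonnegative, and its kernel is spanned by $U'$.*

*Proof.* In this proof, limits refer to $\Lambda\to0$. Put $u_*=\sqrt{3(1-\sigma^2)}>|\bar a|$ and $W(u)=(u^2-u_*^2)^2/12$. Then $\bar g(x)=-W'(x-\bar a)+\text{const}$.

Minimize $\int_0^\pi[\Lambda u'^2/2+W(u)]$ among functions of mean $-\bar a$. By rearrangement, there is a nondecreasing minimizer. It satisfies

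$$
\Lambda u''=W'(u)-\zeta,\qquad u'(0)=u'(\pi)=0.
$$

A trial function with one transition shows that the minimum is $O(\sqrt\Lambda)$. Hence $\zeta$, the mean of $W'(u)$, tends to zero, and the maximum principle gives $|u|\le u_*+o(1)$.

By monotonicity, $u$ converges to a step from $-u_*$ to $u_*$ at an interior point fixed by the mean. In particular $u'>0$ on $(0,\pi)$, and the mean of $W''(u)$ is positive. Let $U$ be the even periodic extension of $u+\bar a$.

Let $s_0$ be the zero of $u$. The rescaled function $u(s_0+\sqrt\Lambda\,\cdot)$ converges locally to the kink $\mathsf k$ joining $-u_*$ to $u_*$, because the limit is a monotone finite-energy solution vanishing at zero. Thus $W''(u)\ge u_*^2/4$ outside a layer $|s-s_0|\le M\sqrt\Lambda$.

Write $\mathcal H_0=-\Lambda\partial^2+W''(u)$. On odd functions, $\mathcal H$ is $\mathcal H_0$ with Dirichlet conditions on $(0,\pi)$. It has the positive null function $u'$, which is therefore its simple ground state. On even zero-mean functions, $\mathcal H\ge0$ by minimality.

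It remains to exclude an even null function $\xi$. Such a function satisfies $\mathcal H_0\xi=\zeta_1$ for a constant $\zeta_1$, with Neumann conditions. Normalize it by $\max|\xi|=1$.

Let $e(s)=\exp[-u_*|s-s_0|/(2\sqrt\Lambda)]$. Comparison outside the layer gives $u'\le M\Lambda^{-1/2}e(s)$. Since $\mathcal H_0u'=0$, the derivative $u''$ is exponentially small at both endpoints. Green's identity gives

$$
\zeta_1[u(\pi)-u(0)]=\Lambda[\xi u'']_0^\pi,
$$

so $\zeta_1$ is exponentially small.

Comparison now gives $|\xi|\le M(|\zeta_1|+e(s))$. Along a subsequence, the rescaled $\xi$ therefore converges to a nonzero bounded solution of $\xi''=W''(\mathsf k)\xi$, that is, to $\alpha\mathsf k'$ with $\alpha\ne0$. By dominated convergence, $\Lambda^{-1/2}\int_0^\pi\xi\to2u_*\alpha\ne0$. This contradicts the zero mean of $\xi$. ∎

### B. Existence of fast oscillations

Equip $\mathbb C^N$ with the norm $|z|^2=\sum p_i|z_i|^2$, and put $A(\lambda)=\varepsilon\lambda+\lambda^{-1}+CL(\lambda)$. For $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$,

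$$
\operatorname{Re}\langle z,A(\lambda)z\rangle\ge\frac C2\sum w_{ij}\Big(|z_i-e^{-\lambda\tau_{ij}}z_j|^2+(1-|e^{-\lambda\tau_{ij}}|^2)|z_j|^2\Big). \tag{16}
$$

Suppose $|z|=1$ and $\beta=|A(\lambda)z|\le cC$, with $c$ small. By (16), $|z_i-e^{-\mathrm i\tau_{ij}\operatorname{Im}\lambda}z_j|\le M\sqrt{\beta/C}$ on every link, so all $|z_i|\ge1/2$. Going around cycles bounds $\delta(\operatorname{Im}\lambda)$. Also $C|L(\lambda)z|\le M\sqrt{C\beta}$. Together with (16), these facts give

$$
\frac{|\varepsilon\lambda+\lambda^{-1}|^2}{C}+C\,\delta(\operatorname{Im}\lambda)^2+C\min(1,\operatorname{Re}\lambda)\le M\beta. \tag{17}
$$

*Proof of Theorem 3(a). Step 1: phases.* We seek $x_i(t)=X_i(\nu t-\omega_n\theta_i-\alpha_i)$, where $X$ is $2\pi$-periodic and $\alpha_1=0$. The delay on a link then becomes the phase lag

$$
\varphi_{ij}=\varphi_{ij}^0+(\nu-\omega_n)\tau_{ij}+\alpha_j-\alpha_i.
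$$

Here $\varphi_{ij}^0=O(\delta(\omega_n))$ represents $\omega_n(\tau_{ij}+\theta_j-\theta_i)$ modulo $2\pi$. Pass to a subsequence on which $\omega_n\varphi^0$ converges.

For a parameter $\kappa\in[-1,1]$, choose $\nu$ and $\alpha$ so that

$$
\varepsilon\nu+C\sum_jG_{ij}\varphi_{ij}=\kappa\quad\text{for all }i. \tag{18}
$$

After division by $C$, this linear system is uniformly invertible for large $C$, because $\bar\tau>0$. If $\omega_n/\sqrt C\to\rho$, then $\nu-\omega_n$ and $\alpha$ are $O(C^{-1/2})$, and

$$
\sqrt C\,\varphi_{ij}\to\psi_{ij}=\frac{\psi_{ij}^0}{\rho}-\frac{\varepsilon\rho\,\hat\tau_{ij}}{\bar\tau}.
$$

The vector $\psi^0$ does not depend on $\rho$ or $\varepsilon$, and $|\psi^0|\le MR$.

Put $\Lambda=\frac12\sum w_{ij}\psi_{ij}^2$. This is continuous and unbounded in $\rho$. Its infimum is at most $M\varepsilon R$, with $M$ independent of $\varepsilon$. For small $c_0$, we can thus choose $\rho$ with $0<\Lambda\le\Lambda_0$. If $R=0$, then $\Lambda=\varepsilon^2\rho^2\tau_*/(2\bar\tau)$, and every small $\rho$ works.

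*Step 2: Fourier modes.* The zeroth mode of (2) says that $X$ has zero mean, and it determines the mean of $y$. The other modes give $X=K_n(\kappa)g(X)$, where $K_n$ has the multipliers $A_k^{-1}$ for $k\ne0$, and

$$
(A_kz)_i=\Big(\mathrm i\varepsilon\nu k+\frac1{\mathrm i\nu k}\Big)z_i+C\sum_jG_{ij}(z_i-e^{-\mathrm ik\varphi_{ij}}z_j).
$$

The matrix $A_k$ is unitarily conjugate to $A(\mathrm i\nu k)$. For fixed $\rho$, estimate (17) shows that it is invertible and that

$$
|A_k^{-1}|\le M(k^{-2}+C^{-1}). \tag{19}
$$

For fixed $k$, expand the exponential and use (18). With respect to $\mathbb C\mathbf 1\oplus\ker p^T$,

$$
A_k=\begin{pmatrix}\Lambda k^2+\mathrm i\kappa k+o(1)&O(\sqrt C)\\ O(1)&C(L+o(1))\end{pmatrix}. \tag{20}
$$

Taking the Schur complement gives $A_k^{-1}\to\mathbf 1p^T/(\Lambda k^2+\mathrm i\kappa k)$. By (19),

$$
K_n(\kappa)\to\mathbf 1(-\Lambda\partial^2+\kappa\partial)^{-1}\Pi p^T
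$$

in operator norm on $H^1$, uniformly in $\kappa$. For fixed $n$, the multipliers tend to zero as $|k|\to\infty$, uniformly in $\kappa$. So $K_n(\kappa)$ is compact and norm-continuous in $\kappa$.

*Step 3: persistence.* Add the phase condition $\int(p^TX)U'=0$, and treat $(X,\kappa)$ as the unknown. The limiting problem has the solution $(U\mathbf 1,0)$.

A null vector of its linearization has the form $(\xi\mathbf 1,\kappa_1)$, with $\mathcal H\xi=-\kappa_1U'$ and $\int\xi U'=0$. Pairing with $U'$ gives $\kappa_1=0$, and Lemma 4 gives $\xi=0$. The solution therefore has Leray-Schauder index $\pm1$. For large $n$ there are solutions $(X_n,\kappa_n)\to(U\mathbf 1,0)$ in $H^1\times\mathbb R$, which proves (15). ∎

### C. Stability for two cycle delays

*Proof of Theorem 3(b).* It suffices to show that the Floquet multiplier 1 is simple and that all others lie inside the unit circle [14, Chap. 10].

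Suppose that, along a subsequence, there is an exponent $\lambda$ with $\operatorname{Re}\lambda\ge0$. It is defined modulo $\mathrm i\nu$. The activator part of its eigenfunction is $e^{\lambda t}\Xi_i(\nu t-\omega_n\theta_i-\alpha_i)$, and we normalize $\|\Xi\|_{L^2}=1$. The Fourier coefficients satisfy

$$
A_k(\lambda)\Xi^k=(g'(X_n)\Xi)^k, \tag{21}
$$

where $A_k(\lambda)$ is the corresponding conjugate of $A(\lambda+\mathrm i\nu k)$. If $\lambda+\mathrm i\nu k=0$, this equation is replaced by $\Xi^k=0$.

*Step 1: there are no competing resonances.* Since $g'(X_n)$ is bounded independently of $\rho$, some nonzero coefficient satisfies $|A_k(\lambda)\Xi^k|\le M|\Xi^k|$. By (17), $\omega'=\operatorname{Im}\lambda+\nu k$ obeys

$$
|\omega'|\le M\sqrt C,\qquad \delta(\omega')\le M/\sqrt C,\qquad \operatorname{Re}\lambda\le M/C,
$$

with $M$ independent of $\rho$.

Let $\mathbf k,\mathbf k'\in\mathbb Z^2$ be nearest to $\omega_n\boldsymbol\ell/2\pi$ and $\omega'\boldsymbol\ell/2\pi$. Because $R=0$,

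$$
|\det(\mathbf k,\mathbf k')|\le M\big[\omega_n\delta(\omega')+|\omega'|\delta(\omega_n)+\delta(\omega_n)\delta(\omega')\big]\le M\rho+o(1).
$$

Fix $\rho$ so small that this integer must vanish. Since $\mathbf k$ has coprime entries, $\mathbf k'=j\mathbf k$ for an integer $j=O(1)$. Hence $\omega'-j\nu=O(C^{-1/2})$. We may therefore take $\lambda=O(C^{-1/2})$. Put $\mu=C\bar\tau\lambda$.

*Step 2: $\mu$ is bounded.* Suppose $|\mu|\to\infty$. For fixed $k\ne0$, the upper left entry in (20) becomes $\mu+O(1)$, and both off-diagonal blocks are $O(\sqrt C)$. The Schur complement is $\mu+O(1)$, so $A_k(\lambda)^{-1}\to0$. Estimate (19) still holds, and thus $\Xi-\Xi^0\to0$ in $L^2$.

By (16) and (21) with $k=0$, the vector $\Xi^0$ approaches $\mathbb C\mathbf 1$. Therefore $\operatorname{Re}\langle\Xi^0,A(\lambda)\Xi^0\rangle/|\Xi^0|^2$ tends to the mean of $\bar g'(U)$. This mean is negative, which contradicts (16).

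*Step 3: the limiting spectrum.* Let $\mathcal K_n(\mu)$ have the multipliers $A_k(\lambda)^{-1}$, $k\in\mathbb Z$, with $A(0)^{-1}=0$. For bounded $\mu$, the upper left entry in (20) tends to $\Lambda k^2+\mu$, and the other blocks keep their orders. If $\operatorname{Re}\mu\ge0$, then (17) makes the zeroth multiplier $O(1/C)$. Hence

$$
\mathcal K_n(\mu)\to\mathbf 1(\mu-\Lambda\partial^2)^{-1}\Pi p^T
$$

in operator norm on $L^2$, locally uniformly in the closed right half-plane.

The operators are also analytic, and converge uniformly, on a small disc around $\mu=0$. Indeed, $A_k(\lambda)-A_k=O(|\mu|)$ uniformly in $k\ne0$, and

$$
A(\lambda)^{-1}=\lambda\big[1+\varepsilon\lambda^2+(\mu/\bar\tau)L(\lambda)\big]^{-1}.
$$

Equation (21) says that $F_n(\mu)=1-\mathcal K_n(\mu)g'(X_n)$ has a kernel. The limit of $1-F_n$ is compact, and its range consists of functions $\xi\mathbf 1$ with zero mean. On these functions the limit of $F_n$ is $(\mu-\Lambda\partial^2)^{-1}(\mu+\mathcal H)$. By Lemma 4, the limit is invertible for $\operatorname{Re}\mu\ge0$, $\mu\ne0$. Thus $\mu\to0$.

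At $\mu=0$, the restricted limit is self-adjoint for the inner product $\int\xi_1'\overline{\xi_2'}$, and zero is a simple eigenvalue. The derivative of this eigenvalue with respect to $\mu$ is

$$
\frac{\int U'^2}{\Lambda\int U''^2}\ne0.
$$

By Hurwitz's theorem, the corresponding eigenvalue of $F_n(\mu)$ has exactly one zero near the origin, and that zero is simple. Time translation shows that it lies at $\mu=0$.

Finally, a Jordan block for the multiplier 1 would give $F_n(\mu)(\Xi_0+\mu\Xi_1)=O(\mu^2)$ with $\Xi_0\ne0$. This would make the zero multiple. So the multiplier 1 is simple, and all others lie inside the unit circle. ∎

## V. APPLICATION TO HIERARCHICAL NETWORK TOPOLOGY

The Cantor-type networks of Ref. [3] are circulant graphs on $N=b^n+1$ nodes. Their link offsets are $1+\sum_{k<n}d_kb^k$, where each $d_k$ belongs to the set $\mathcal D\subset\{0,\dots,b-1\}$ of positions of ones in the base pattern. We assume $0\in\mathcal D$, so the graph is strongly connected. The thresholds $|a_i-1|<0.1$ used in most simulations of Ref. [3] satisfy $\bar a^2+3\sigma^2<3$.

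### A. One delay

**Corollary 1.** *On any strongly connected graph, let all delays equal $\tau>0$, and let $d$ be the greatest common divisor of the cycle lengths. If $d=1$, then $\Delta(C)=O(C^{-1/2})$. If $d\ge2$ and $\bar a^2+3\sigma^2<3$, then $\liminf_{C\to\infty}\Delta(C)>0$ for every $\varepsilon>0$.*

*Proof.* Here $\Gamma=d\tau\mathbb Z$. For $d=1$, we have $\Phi_C(\tau)\le C^{-1/2}$, and (7) applies.

For $d\ge2$, the frequencies $\omega=2\pi(kd+1)/(d\tau)$ satisfy $\delta(\omega)=0$ and $|\omega\tau|_{2\pi}=2\pi/d$. Given any sequence $C_n\to\infty$, choose $k$ so that $\omega/\sqrt{C_n}\to\rho$, and apply Theorem 3(a). ∎

This is a global, strong-coupling form of the divisor rule of Ref. [8]. For Cantor-type networks,

$$
d=\gcd(b^n+1,\ \gcd\mathcal D).
$$

To see this, note that all offsets are congruent to 1 modulo the right side. Conversely, there are closed walks of length $N$ and of length $N-s+1$ for each offset $s$.

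The base $[1\,0\,1]$ gives $d=2$, whereas $[1\,0\,1\,0\,0\,0]$ gives $d=1$. For $n=4$ these are the two networks of degree 16 compared in Ref. [3]. Strong coupling synchronizes the second from every initial condition. The first has an antiphase periodic solution for every sufficiently large $C$, in particular at $\varepsilon=0.01$ and $\tau=1.5$. So no lower bound on $C$ in terms of the degree guarantees global synchronization with delay. We do not claim that this antiphase solution is stable.

### B. Two delays

**Corollary 2.** *Let $\bar a^2+3\sigma^2<3$ and $\varepsilon>0$.*

*(a) If $r=2$, then for almost every ratio $\ell_2/\ell_1$ there are stable periodic solutions of the form (15) at arbitrarily large $C$.*

*(b) Let the graph be undirected and bipartite, with its edges divided into two nonempty classes of delays $\tau_1,\tau_2$. Then (S) fails for every irrational $\tau_2/\tau_1$. For almost every ratio, there are stable solutions (15) at arbitrarily large $C$ whose phase difference across the first class tends to $\pi$.*

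*Proof.* Let $k_n'/k_n$ be the convergents of $\ell_2/\ell_1$, let $b_n$ be its partial quotients, and put $\omega_n=2\pi k_n/\ell_1$. Then $\omega_n\delta(\omega_n)\le M/b_{n+1}$. Almost every number has unbounded partial quotients [17], so Theorem 3(b) gives (a).

For (b), every element of $\Gamma$ equals $j_1\tau_1+j_2\tau_2$ with $j_1+j_2$ even, while $2\tau_1,2\tau_2\in\Gamma$. For an irrational ratio, therefore, $r=2$ and $\tau_1\notin\Gamma$. Thus $2\tau_1=m_1\ell_1+m_2\ell_2$ with $m_1,m_2$ not both even, and

$$
\omega_n\tau_1=\pi(m_1k_n+m_2k_n')+o(1).
$$

Consecutive convergents have determinant $\pm1$. The bracket is therefore odd for at least one of any two consecutive indices, so (S) fails.

By ergodicity of the Gauss map, almost every continued fraction contains pairs of consecutive partial quotients that are both arbitrarily large [17]. Choosing the index with odd bracket from each pair gives $R=0$, and Theorem 3(b) applies. Up to sign, $\ell_2/\ell_1$ can be taken to be a fixed Möbius function of $\tau_2/\tau_1$, so null sets correspond. ∎

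Part (b) applies to the network with base $[1\,0\,1]$, which is undirected and bipartite.

### C. Three or more delays

**Corollary 3.** *Suppose the delays depend linearly on free parameters, and three cycle delays $T_1,T_2,T_3$ are linearly independent functions of these parameters. Then (N) holds for almost every parameter value that gives positive delays.*

*Proof.* A resonant sequence gives a constant $K$ and infinitely many positive integers $k$ with

$$
\operatorname{dist}(kT_j/T_1,\mathbb Z)\le K/k,\qquad j=2,3.
$$

For each $k$, such ratio pairs occupy measure at most $4K^2/k^2$ in a unit square. Apply the Borel-Cantelli lemma for each integer $K$. ∎

This covers undirected networks with at least three independent delay classes, because traversing an edge in both directions is a cycle.

Consider again the base $[1\,0\,1]$, now with delays that depend on the distance along the ring and take at least three generic values. Then $\hat\tau=\tau$, and $\tau_*=\sum_j\tau_{1j}^2/\sum_j\tau_{1j}$, with sums over the links of node 1. Strong coupling always synchronizes this network. It causes global amplitude death if

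$$
\frac1N\sum_ia_i^2+\frac{\tau_*}{2}>1,
$$

and it sustains a slow synchronous oscillation under the opposite strict inequality. For $|a_i-1|<0.1$ and delays close to $1.5$, the first case applies. The amplitude death observed in Ref. [3] thus becomes global at large $C$ after an arbitrarily small generic splitting of the delay into three values.

## VI. CONCLUSION

We have determined for which positive delays strong coupling globally synchronizes the activators of a heterogeneous FHN network, for all thresholds and time-scale ratios. The mechanism is visible in Eq. (17). A fast oscillation of frequency $\omega$ suffers a loss of order $C\delta(\omega)^2+\varepsilon^2\omega^2/C$, whose minimum over $C$ is proportional to $\varepsilon\omega\delta(\omega)$. For almost all delays, this quantity has lower limit zero with two independent cycle delays and tends to infinity with three. In the latter case the network reduces to a single slow neuron, whose threshold for amplitude death involves the second moment of the balanced delays.

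Three questions remain open. We have not found the exact critical value of $\varepsilon$ when the best desynchronizing resonance has $0<R<\infty$. We have not decided whether a single delay supports stable desynchronized states at large $C$. Finally, we have not estimated how the required coupling grows with the size of the network.

## References

[1] E. Panteley and A. Loría, IEEE Trans. Autom. Control **62**, 3758 (2017).

[2] J. G. Lee and H. Shim, Automatica **117**, 108952 (2020).

[3] S. A. Plotnikov, J. Lehnert, A. L. Fradkov, and E. Schöll, Phys. Rev. E **94**, 012203 (2016); arXiv:1604.06203.

[4] E. Steur, W. Michiels, H. Huijberts, and H. Nijmeijer, Physica D **277**, 22 (2014).

[5] C. Murguia, H. Nijmeijer, and J. Ruths, *Synchronization in networks of diffusively coupled nonlinear systems: robustness against time-delays*, preprint (2017).

[6] S. Jeong, J. G. Lee, and H. Shim, arXiv:2608.09038 (2026).

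[7] L. Lücken, J. P. Pade, K. Knauer, and S. Yanchuk, EPL **103**, 10006 (2013).

[8] I. Kanter, M. Zigzag, A. Englert, F. Geissler, and W. Kinzel, EPL **93**, 60003 (2011); I. Kanter *et al.*, EPL **93**, 66001 (2011).

[9] C. Cakan, J. Lehnert, and E. Schöll, Eur. Phys. J. B **87**, 54 (2014); arXiv:1311.1919.

[10] F. M. Atay, Phys. Rev. Lett. **91**, 094101 (2003).

[11] S. Junca and B. Lombard, arXiv:1210.5831 (2012).

[12] S. R. Foguel, Proc. Amer. Math. Soc. **61**, 262 (1976).

[13] J. Håstad, Combinatorica **8**, 75 (1988).

[14] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (Springer, New York, 1993).

[15] G. Giacomelli and A. Politi, Phys. Rev. Lett. **76**, 2686 (1996).

[16] J. Carr, M. E. Gurtin, and M. Slemrod, Arch. Ration. Mech. Anal. **86**, 317 (1984).

[17] M. Einsiedler and T. Ward, *Ergodic Theory with a View towards Number Theory* (Springer, London, 2011), Chap. 3.
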